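# A Uniqueness Theorem for Causal Abstraction under Lossy Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal abstraction replaces a detailed causal model with a coarser one. When it merges values that have different effects, a high-level intervention has several low-level readings, and existing frameworks choose among them by convention. In this paper, we show that three requirements force the choice. A rule for dropping variables and merging values should agree with the standard definition when there is no ambiguity, give the same model in two steps as in one, and alter the causal diagram only near the coarsened variable. We prove that exactly one rule does so, at the observational, interventional, and counterfactual layers. It keeps the natural low-level value if that value fits the intervention, and otherwise copies the value of a random member of the population that fits. The first two requirements already determine the effect of one variable on another, and a rule that meets the second up to $\varepsilon$ gives this effect up to $6\varepsilon$. Finally, we give a complete graphical criterion for identifying the resulting effects from low-level, high-level, or mixed observational data.

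## 1 Introduction

Most variables in causal models are summaries. A patient is "treated" with one of several drugs, total cholesterol adds two quantities with opposite effects, and a learned representation assigns one code to many images. An intervention on such a variable does not say which underlying value is meant. Spirtes & Scheines (2004) called this the problem of ambiguous manipulations.

The theory of causal abstraction relates a low-level structural causal model (SCM) to a high-level one (Rubenstein et al., 2017; Beckers & Halpern, 2019; Xia & Bareinboim, 2024). Its standard definitions avoid ambiguity by requiring merged values to have the same downstream effects, a requirement known as the abstract invariance condition (AIC). These definitions are transitive, so a model can be simplified one step at a time.

Several proposals cover the lossy case, where the AIC fails. The low-level value may be drawn uniformly (Hoel et al., 2013), from a distribution supplied by the modeler (Beckers et al., 2019; Rischel & Weichwald, 2021), or conditionally on covariates (VanderWeele & Hernán, 2013). Xia & Bareinboim (2025) construct an entire high-level SCM, the projected abstraction, by drawing it conditionally on its parents. They note that many other high-level SCMs are possible, and they choose among these by means of examples. This leaves open whether a lossy representation has a canonical causal model.

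In this paper, we show that it does. We consider all rules that turn a low-level SCM and a coarsening into a high-level SCM. We assume no continuity, and we do not assume that high-level interventions are implemented by low-level ones. Three axioms leave a single rule, which differs from the projected abstraction.

Sec. 2 states the uniqueness theorem (Thm. 1) and a stable version for causal effects (Thm. 2). It also shows that the clusters of variables must be fixed in advance (Prop. 1). Sec. 3 characterizes when effects in the resulting model are identifiable (Thm. 3). Proofs are given in App. A, and the closest earlier work is discussed in App. C.

### 1.1 Preliminaries

An SCM $\mathcal M$ consists of a finite ordered set $\mathbf V$ of variables with finite domains and a random tuple of mechanisms $(f_V)_{V\in\mathbf V}$. Each $f_V$ maps the values of the earlier variables to a value of $V$. The mechanisms may be dependent, and the names of the variables play no role. A realization $u$ of the tuple is a *unit*, and $Y_{\mathbf x}(u)$ is the value of $Y$ in that unit under $do(\mathbf x)$.

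We write $\mathcal L_1,\mathcal L_2,\mathcal L_3$ for the observational, interventional, and counterfactual distributions (Bareinboim et al., 2022). Two SCMs are regarded as equal if their tuples have the same law, which is the same as agreeing on $\mathcal L_3$. A variable $Z$ is a *parent* of $V$ if $f_V$ depends on $Z$ with positive probability. It is *unconfounded* if $f_Z$ is independent of the tuple of all other mechanisms.

Any grouping of variables into clusters is done beforehand, so one variable may be a whole image.

**Definition 1 (Coarsening).** A coarsening $\tau$ drops some variables and applies a surjection $\tau_V$ to each retained variable $V$. The fibers of $\tau_V$ are its *cells*, and we use the same symbol for a high-level value and its cell. A variable is *intact* if $\tau_V$ is a bijection. The coarsening is *admissible* for $\mathcal M$ if every cell with more than one element has positive observational probability. ■

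**Definition 2 (Exact Coarsening).** A coarsening is exact for $\mathcal M$ if the following holds almost surely for each retained $V$. As $\mathbf w$ ranges over the values of the earlier retained variables, $\tau_V(V_{\mathbf w})$ depends only on $\tau(\mathbf w)$. These functions of $\tau(\mathbf w)$ are then the mechanisms of a high-level SCM, denoted $\tau\mathcal M$. ■

Exactness is the AIC, read after the dropped variables have been projected out. Dropping variables is always exact, and so is coarsening only the last retained variable.

## 2 Abstraction Rules under AIC Violations

The following running example shows how a reasonable convention can disagree with itself.

**Example 1.** A patient visits a clinic ($Z$), receives drug $x_1$, drug $x_2$, or no drug ($X$), and may recover ($Y$). The diagram is $Z\to X\to Y$. One patient in ten sees a specialist, who prescribes $x_1$ with probability $0.81$ and otherwise nothing. The rest see a generalist, who prescribes $x_2$ with probability $0.01$ and otherwise nothing. A patient recovers exactly when given $x_1$.

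Two analysts want a model of $Y$ and the binary variable "treated", whose positive cell is $a=\{x_1,x_2\}$. Both use projected abstractions. The first coarsens $X$ and then drops $Z$, obtaining
$$P(Y_a=1)=\sum_z P(z)P(x_1\mid a,z)=0.1.$$
The second drops $Z$ and then coarsens $X$, obtaining
$$P(Y_a=1)=P(x_1\mid a)=\frac{0.081}{0.081+0.009}=0.9.$$
They started from the same SCM and ended with the same variables. ■

To ask whether any convention avoids this, we treat the convention itself as the unknown.

**Definition 3 (Abstraction Rule).** A rule $\mathcal R$ assigns an SCM $\mathcal R(\mathcal M,\tau)$ to every SCM $\mathcal M$ and admissible coarsening $\tau$. This SCM is defined over the high-level variables in their inherited order, and its observational distribution is that of $\tau(\mathbf V)$. ■

If $\tau'$ is admissible for $\mathcal R(\mathcal M,\tau)$, then the composite $\tau'\tau$ is admissible for $\mathcal M$.

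**Definition 4 (Axioms).** A rule $\mathcal R$ is

1. *conservative* if $\mathcal R(\mathcal M,\tau)=\tau\mathcal M$ whenever $\tau$ is exact;
2. *transitive* if $\mathcal R(\mathcal R(\mathcal M,\tau),\tau')=\mathcal R(\mathcal M,\tau'\tau)$;
3. *local* if the following holds whenever $\tau$ drops nothing and coarsens only one variable $X$. A variable $Z\ne X$ that is neither a parent nor a child of $X$ gains no parents or children, and it stays unconfounded if it was unconfounded. ■

In words, the rule extends the standard definition, its answer does not depend on the route taken, and it leaves distant variables alone. Compositionality has been advocated as a requirement on abstractions by Rischel & Weichwald (2021). Locality is a weak form of the constraints in the projected C-DAG of Xia & Bareinboim (2025), which adds edges only among $X$ and its neighbors.

### 2.1 The Keep-or-Redraw Abstraction

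**Definition 5 (Keep-or-Redraw).** For each retained $V$ and each cell $a$, draw $\xi_V(a)$ from the observational distribution $P(V\mid V\in a)$. For a one-element cell, take its element. The draws are independent of each other and of the unit. Let
$$\kappa_V(a,x)=\begin{cases}x & x\in a,\\ \xi_V(a) & x\notin a.\end{cases}$$
To carry out a high-level intervention $do(\mathbf a)$, run $\mathcal M$ in order. For each intervened $V$, replace the output $x$ of $f_V$ by $\kappa_V(a_V,x)$. Then apply $\tau$.

The SCM $\mathcal R^*(\mathcal M,\tau)$ takes as the mechanism of each variable its outcome under interventions on all earlier retained variables. ■

Since $\kappa_V(\tau_V(x),x)=x$, induction along the order shows that every intervention in $\mathcal R^*(\mathcal M,\tau)$ is carried out by this procedure. This includes the empty intervention, so $\mathcal R^*$ is a rule. Our main result follows.

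**Theorem 1 (Uniqueness).** *The rule $\mathcal R^*$ is conservative, transitive, and local. It is the only rule with these three properties.* ■

In words, the axioms determine every high-level query, including joint interventions and cross-world counterfactuals, under arbitrary unobserved confounding. For one treatment and an event $E$ concerning one outcome, the effect is
$$P(Y_a\in E)=P(Y\in E,\,X\in a)+\sum_{x\in a}P(x\mid a)\,P(Y_x\in E,\,X\notin a). \tag{1}$$
The right side is evaluated in the low-level model. If each $Y_x$ is independent of $X$, it reduces to $P(Y\in E\mid a)$.

**Example 2.** In Ex. 1, patients who were already treated keep their drug. Each of the others receives the drug of a randomly chosen treated patient. Both analysts now obtain $0.081+0.91\cdot0.9=0.9$. ■

Xia & Bareinboim (2025, App. B.1) consider using the natural value of $X$ and set the idea aside for two reasons. It is unclear what to do when the natural value lies outside $a$, and identification becomes harder. Thm. 1 settles the first point, and Sec. 3 determines the exact cost of the second.

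### 2.2 Stability and Scope

Eq. 1 needs neither locality nor exact transitivity. For a rule $\mathcal R$, compare $\mathcal R(\mathcal R(\mathcal M,\tau),\tau')$ with $\mathcal R(\mathcal M,\tau'\tau)$ on the distribution of one variable under an intervention on one other. The *defect* of $\mathcal R$ is the supremum of the total variation distance over all such comparisons.

**Theorem 2 (Stability).** *Let $\mathcal R$ be a conservative rule with defect $\varepsilon$, and let $\tau$ be admissible for $\mathcal M$. Let $X$ and $Y$ be retained variables, with $X$ earlier, all of whose values have positive probability. For every cell $a$ of $X$ and every union $E$ of cells of $Y$, the value of $P(Y_a\in E)$ in $\mathcal R(\mathcal M,\tau)$ is within $6\varepsilon$ of Eq. 1.* ■

The constant does not depend on the number of variables or the sizes of their domains. The defect involves only $\mathcal L_2$ quantities, yet the right side of Eq. 1 belongs to $\mathcal L_3$. This has the following consequence.

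**Corollary 1 (Counterfactuals Are Needed).** *Suppose that a conservative rule computes high-level interventional distributions from the low-level observational and interventional distributions alone. Then its defect is at least $1/36$.* ■

One might also ask for transitivity when variables are clustered partway through. This is impossible.

**Proposition 1 (Clusters Must Be Fixed).** *Suppose that a coarsening may first merge consecutive variables into one, with the product domain. Then no rule is both conservative and transitive.* ■

Thus the modeler must choose which low-level variables an intervention may touch. Once that choice is made, Thm. 1 leaves no further freedom.

## 3 Keep-or-Redraw Inference

We now suppose that $\mathcal M$ is unknown and that we have a causal diagram $\mathcal G$ and observational data. An SCM is *compatible* with $\mathcal G$ if its parents are parents in $\mathcal G$ and any two disjoint sets of variables with no bidirected edge between them have independent mechanisms.

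Let $\mathbf L$ be the set of variables that may be coarsened, all others being intact. Let $\mathbf K\subseteq\mathbf L$ be the *masked* variables, whose low-level values are not observed. The *record* of $V$ is $\tau_V(V)$ if $V$ is masked and $V$ otherwise. The *data* are the joint distribution of the records. So $\mathbf K=\emptyset$ gives low-level data and $\mathbf K=\mathbf L$ gives high-level data.

**Definition 6 (Identification).** Let $\mathbf X$ and $\mathbf Y$ be disjoint. The effect of $\mathbf X$ on $\mathbf Y$ is identifiable from $(\mathcal G,\mathbf L,\mathbf K)$ if the following holds for all finite domains and all such $\tau$. Any two compatible SCMs with the same strictly positive data give the same $P(\mathbf y_{\mathbf a})$ under $\mathcal R^*$, for all high-level values $\mathbf a$ and $\mathbf y$. ■

Write $\mathbf X_0=\mathbf X\setminus\mathbf L$. Let $\mathbf D$ be the ancestors of $\mathbf Y$ in $\mathcal G[\mathbf V\setminus\mathbf X_0]$, where each variable counts as its own ancestor. Let $\mathbf X_1=\mathbf X\cap\mathbf D$. These are the coarsened treatments that can affect $\mathbf Y$.

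**Definition 7 (Donor Graph).** For $\mathbf T\subseteq\mathbf X_1$, construct $\mathcal G_{\mathbf T}$ as follows.

1. Take a *main* copy of $\mathcal G[\mathbf D]$. For each variable in $\mathbf X_0$, add a constant copy with its directed edges into $\mathbf D$.
2. For each $X\in\mathbf T$, add a separate *donor* copy of the subgraph of $\mathcal G$ on the ancestors of $X$.
3. For each $X\in\mathbf T$, move the tails of the directed edges leaving the main copy of $X$ to the copy of $X$ in its own donor.

An SCM runs on $\mathcal G_{\mathbf T}$ by using independent units for the main copy and for each donor, with the constants set to their treatment values. ■

In words, $\mathcal G_{\mathbf T}$ describes the case where exactly the treatments in $\mathbf T$ are redrawn.

In any of these graphs, a *link* is a bidirected edge or a directed edge with a masked tail. Links are the edges that can carry unrecorded information. A *block* is a connected component of the nonconstant nodes under links. For a block $B$ of $\mathcal G_{\mathbf T}$, let $\mathbf C_B$ be the set of variables that have a copy in $B$.

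Given a link-connected set $\mathbf C$, start with $\mathbf F=\mathbf V$. Alternately replace $\mathbf F$ by the ancestors of $\mathbf C$ in $\mathcal G[\mathbf F]$ and by the block of $\mathcal G[\mathbf F]$ containing $\mathbf C$. Call $\mathbf C$ *reachable* if this process ends at $\mathbf C$. With no masked variables, this is the usual c-component test (Tian & Pearl, 2002; Huang & Valtorta, 2006).

**Theorem 3 (Complete Identification).** *The effect of $\mathbf X$ on $\mathbf Y$ is identifiable from $(\mathcal G,\mathbf L,\mathbf K)$ if and only if, for every $\mathbf T\subseteq\mathbf X_1$ and every block $B$ of $\mathcal G_{\mathbf T}$:*

1. *no variable has two copies among the nodes of $B$ and their parents;*
2. *no two nodes of $B$ from different units are copies of variables joined by a bidirected edge in $\mathcal G$; and*
3. *$\mathbf C_B$ is reachable.* ■

When the conditions hold, Eq. 6 in App. A.2 gives the effect. For low-level data, they simplify.

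**Corollary 2 (Low-Level Data).** *Let $\mathbf K=\emptyset$. The effect is identifiable if and only if $P(\mathbf y_{\mathbf x_0})$ is identifiable in the classical sense and no $X\in\mathbf X_1$ shares a c-component of $\mathcal G[\mathbf D]$ with one of its children.* ■

**Example 3.** Add the edge $Z\to Y$ to the diagram of Ex. 1, and let $\mathbf L=\{X\}$. By Cor. 2, the effect is identifiable if the drug is recorded.

Now let $X$ be masked, and mark donor nodes with primes. The block $\{X',Y\}$ has both $Z'$ and $Z$ as parents, so condition 1 fails. No formula in the high-level data gives the effect, although every confounder is observed.

Suppose instead that $Z$ affects $X$ only through a recorded variable $W$, such as a prescribing guideline. The parents of the block are now $W'$ and $Z$, all conditions hold, and
$$P(y_a)=P(y,a)+\sum_{z,w}P(z,X\notin a)\,P(w\mid a)\,P(y\mid a,w,z).\qquad\blacksquare$$

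## 4 Conclusion

For fixed clusters, causal abstraction has exactly one transitive and local extension to lossy representations (Def. 5, Thm. 1). Its single-variable effects follow from conservativity and transitivity alone, and they are stable under small violations of transitivity (Thm. 2). Donor graphs determine exactly when its interventional distributions can be computed from observational data (Def. 7, Thm. 3).

## A Proofs

### A.1 Proofs of Sec. 2

Both uniqueness arguments use one fine model that can be coarsened to the given model in many ways. Whatever value a rule selects in the fine model, its image under a random one of these coarsenings looks like a draw from the population.

**Lemma 1 (Scrambling).** *Let $P$ be a distribution on a finite set and let $n\ge1$. There are a finite probability space $(\Omega,\nu)$ and surjections $\pi_1,\dots,\pi_n$ from $\Omega$ onto that set with the following properties.*

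- *Each $\pi_k$ sends $\nu$ to $P$, and its fibers over values of probability zero are singletons.*
- *For every $\omega$ and $x$, the fraction of indices $k$ with $\pi_k(\omega)=x$ is within $2/n$ of $P(x)$.*
- *If $P$ is strictly positive, so is $\nu$.*

*Proof.* Cut the circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $P(x)$. Let $\pi_k(\theta)$ be the label of the arc containing $\theta+k/n$. Let $\Omega$ consist of the classes of points with the same vector $(\pi_k(\theta))_k$, and let $\nu$ be length. Each class is a union of half-open arcs and has positive length. An arc of length $p$ contains between $np-1$ and $np+1$ of the points $\theta+k/n$, so the error is at most $1/n$.

Fix $\omega_0\in\Omega$. For each $x$ with $P(x)=0$ and each $j\le n$, add a point $(x,j)$ of mass zero. Set $\pi_j(x,j)=x$ and $\pi_k(x,j)=\pi_k(\omega_0)$ for $k\ne j$. The error at these points is at most $2/n$. ∎

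**Proof of Theorem 1: the axioms hold.**

*Conservativity.* The value $\kappa_V(a,x)$ always lies in $a$. When $\tau$ is exact, the high-level mechanisms do not depend on which element of $a$ is used.

*Transitivity.* Let $\kappa',\xi'$ belong to the second step. Consider an intervention that sets $V$ to a cell $b$ of $\tau'\tau$. If the low-level mechanism outputs $x$, the two steps together replace it by
$$\kappa_V\big(\kappa'_V(b,\tau_V(x)),\,x\big).$$
This equals $x$ if $x\in b$, and $\xi_V(\xi'_V(b))$ otherwise. The latter has law $P(V\mid V\in b)$. Different pairs $(V,b)$ use disjoint sets of draws, so these replacements are independent. Outputs of variables that are not intervened on are unchanged in both steps. This is Def. 5 for $\tau'\tau$.

*Locality.* If only $X$ is coarsened, only the mechanisms of $X$ and its children change. The only new parents of a child are parents of $X$. For any other variable $Z$, the mechanism $f_Z$ is unchanged, and the remaining new mechanisms are functions of $(f_V)_{V\ne Z}$ and the independent draws. ∎

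**Proof of Theorem 1: uniqueness.** Let $\mathcal R$ satisfy the axioms. We repeatedly use the following consequence of the first two. Suppose that $\beta\tau=\tau'\alpha$, where all maps are admissible, $\alpha$ is exact for $\mathcal M$, and $\beta$ is exact for $\mathcal R(\mathcal M,\tau)$. Then
$$\beta\,\mathcal R(\mathcal M,\tau)=\mathcal R(\mathcal M,\beta\tau)=\mathcal R(\alpha\mathcal M,\tau'). \tag{2}$$

*Step 1: the rule acts by selecting a low-level value.* Let $t$ coarsen a single variable $X$, whose marginal is $P$. Call the high-level variable $A$.

Build $\mathcal M^+$ by adding three variables to $\mathcal M$: a first variable $U$ whose value is the unit, a variable $N$ just before $X$, and a variable $W$ just after $X$. The variable $N$ uses the old mechanism of $X$, and we set $X:=N$ and $W:=X$. Later variables read $W$ in place of $X$. Every old mechanism is looked up from the value of $U$, so all mechanisms except that of $U$ are deterministic.

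Dropping $U,N,W$ gives $\mathcal M$. Retaining only $N,X,W$ gives the model
$$\mathcal E_P:\qquad N\sim P,\quad X:=N,\quad W:=X.$$

Let $\mathcal H=\mathcal R(\mathcal M^+,t)$. We determine its mechanisms.

- Drop everything after $A$. The composite is exact, so by Eq. 2 the mechanisms before $A$ are unchanged and $A:=t(N)$.
- By locality, no variable after $W$ has $A$ as a parent, so dropping $A$ does not alter these mechanisms. By Eq. 2, dropping $A$ gives $\mathcal M^+$ with $X$ dropped. Hence these mechanisms are also unchanged.
- By locality, no variable before $N$ is a parent of $W$. Hence $W:=S(A,N)$ for a random function $S$.
- By locality, $U$ remains unconfounded. Hence $S$ is independent of $U$.

Retaining only $N,A,W$ shows that $S$ has the law of the mechanism of $W$ in $\mathcal R(\mathcal E_P,t)$. This law depends only on $P$ and $t$, and we write $S_{P,t}$ for a function with this law. In that model, apply Eq. 2 once with $\beta$ dropping $A$ and once with $\beta$ coarsening $W$ by $t$. Both composites are exact, and they give
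$$S_{P,t}(t(x),x)=x,\qquad S_{P,t}(a,x)\in a. \tag{3}$$

Finally, drop $U,N,W$ from $\mathcal H$. This shows that $\mathcal R(\mathcal M,t)$ is the model of Def. 5 with $\kappa_X$ replaced by $S_{P,t}$, drawn independently of the unit. It remains to find the law of $S_{P,t}$.

*Step 2: composition.* Let $s$ be an admissible further coarsening of $A$, whose marginal is $tP$. Apply Step 1 to the model $\mathcal R(\mathcal E_P,t)$, and compare the result with $\mathcal R(\mathcal E_P,st)$ by transitivity. As random functions of $(b,x)$,
$$S_{P,st}(b,x)\overset{d}{=}S_{P,t}\big(S_{tP,s}(b,t(x)),\,x\big), \tag{4}$$
where the two functions on the right are independent. Applying $t$ and using Eq. 3 gives, again as random functions,
$$t\big(S_{P,st}(b,x)\big)\overset{d}{=}S_{tP,s}(b,t(x)). \tag{5}$$

*Step 3: $S_{P,t}(a,\cdot)$ is almost surely constant outside $a$.* This is clear for a singleton, so assume $P(a)>0$.

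Suppose first that $P(a)<1$. Let $r$ have the two cells $a$ and $a^c$. Write $r=st$, where $s$ merges all cells other than $a$. By Eqs. 3 and 4, $S_{P,r}(a,\cdot)$ has the law of $S_{P,t}(a,\cdot)$. Now write $r=s't'$, where $t'$ merges $a^c$ and nothing else. By Eq. 5, $t'(S_{P,r}(a,x))$ depends on $x$ only through $t'(x)$. Since $t'$ is injective on $a$, the claim follows.

Suppose next that $P(a)=1$. We may assume that $a$ has at least three values of positive probability. Otherwise, split one value into three, prove the claim there, and transfer it back by Eq. 5.

Take $x,x'\notin a$ and distinct $w,w'\in a$. Refine $t$ to $t_1$ by splitting off from $a$ one value of positive probability other than $w,w'$. The remaining cell $a_1$ contains $w,w'$ and has $0<P(a_1)<1$. By Eq. 4, the outputs $w$ at $x$ and $w'$ at $x'$ could arise only as values of $S_{P,t_1}(a_1,\cdot)$ outside $a_1$. By the first case, this has probability zero.

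*Step 4: the constants are independent population draws.* If $t$ has one cell, Eq. 3 determines $S_{P,t}$. Otherwise, let $\xi(a)$ be the constant from Step 3.

For each cell $a$ of positive probability, apply Lemma 1 to $P(\cdot\mid a)$, obtaining $\Omega_a$, $\nu_a$, and maps $\pi_{a,k}$. Let $\Omega$ be the disjoint union of these spaces, with masses $P(a)\nu_a$, together with the singleton cells of probability zero. Call this distribution $\nu$.

Each index vector $\mathbf k=(k_a)$ gives an admissible map $\pi_{\mathbf k}$ that sends $\nu$ to $P$. The composite $\hat t=t\pi_{\mathbf k}$ does not depend on $\mathbf k$. Let $\hat\xi(a)$ be the constants of $S_{\nu,\hat t}$. By Eq. 5, for every $\mathbf k$,
$$(\xi(a))_a\overset{d}{=}\big(\pi_{a,k_a}(\hat\xi(a))\big)_a,$$
where $a$ ranges over the cells of positive probability.

This equality persists if the $k_a$ are chosen uniformly and independently of each other and of $\hat\xi$. Given $\hat\xi$, the coordinates on the right are then independent. Coordinate $a$ takes each value $x$ with probability within $2/n$ of $P(x\mid a)$. The left side does not depend on $n$. Letting $n\to\infty$ shows that its law is $\prod_aP(\cdot\mid a)$. Hence $S_{P,t}$ has the law of $\kappa_X$.

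*Step 5: general coarsenings.* Every admissible coarsening is obtained by dropping variables and then applying admissible coarsenings to one variable at a time. The rules $\mathcal R$ and $\mathcal R^*$ agree on each such step. Both are transitive, so they are equal. ∎

**Proof of Theorem 2.** Dropping all variables except $X$ and $Y$ is exact, whether it is done before or after $\tau$. The two routes have the same composite, so their laws for $Y_a$ differ by at most $2\varepsilon$. It therefore suffices to prove the bound $4\varepsilon$ when $\mathcal M$ has only these two variables.

Apply Lemma 1 to the distribution of the unit given $X\in a$, restricted to its support. This gives a space $\Omega_a$ and maps $\pi_k$. Scale its masses by $P(a)$, and add the units of positive probability with $X\notin a$, with their own masses. Call the result $(\Omega,\nu)$. Extend each $\pi_k$ by the identity, so that $\pi_k$ sends $\nu$ to the law of the unit.

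Define $\mathcal M'$ by drawing $\omega\sim\nu$ and setting $X':=\omega$ and $Y':=(\omega,X')$. Define a coarsening $\alpha_k$ by
$$X'\mapsto X(\pi_kX'),\qquad Y'=(\omega,\omega')\mapsto g_k(\omega,\omega')=Y_{X(\pi_k\omega')}(\pi_k\omega).$$
It is admissible and exact, and $\alpha_k\mathcal M'=\mathcal M$. The map $\hat t(\omega)=\tau_X(X(\pi_k\omega))$ does not depend on $k$, and its cell $a$ is $\Omega_a$.

Let $\mu$ be the law of $Y'_a$ in $\mathcal R(\mathcal M',(\hat t,\mathrm{id}))$. Coarsening the last variable by an admissible map $g$ is exact. Hence $g\mu$ is within $\varepsilon$ of the corresponding law in $\mathcal R(\mathcal M',(\hat t,g))$. We use three choices of $g$.

1. For $g(\omega,\omega')=\omega$, the coarsening $(\hat t,g)$ is exact. So the first marginal of $\mu$ is within $\varepsilon$ of $\nu$.
2. For $g(\omega,\omega')=\hat t(\omega')$, it is again exact. So $\mu(\omega'\notin\Omega_a)\le\varepsilon$.
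3. For $g=\tau_Yg_k$, it equals $\tau\alpha_k$. So $g\mu$ is within $2\varepsilon$ of the law of $Y_a$ in $\mathcal R(\mathcal M,\tau)$.

Put $h=\frac1n\sum_k\mathbf 1[g_k\in E]$. By item 3, $P(Y_a\in E)\ge\mu(h)-2\varepsilon$.

In any SCM, $Y'_a=Y'$ on the event that the treatment naturally equals $a$. Since rules preserve observational distributions, $\mu(\omega,\omega)\ge\nu(\omega)$ for $\omega\in\Omega_a$. Subtract these masses from $\mu$, leaving a nonnegative measure $\mu'$. The subtracted part contributes exactly $P(Y\in E,X\in a)$ to $\mu(h)$.

Define
$$h_0(\omega)=\mathbf 1[\omega\notin\Omega_a]\sum_{x\in a}P(x\mid a)\,\mathbf 1[Y_x(\omega)\in E].$$
By Lemma 1, uniformly in both arguments,
$$h(\omega,\omega')\ge h_0(\omega)-\mathbf 1[\omega'\notin\Omega_a]-O(1/n).$$
Also $\mu'(h_0)=\mu(h_0)$. Items 1 and 2 therefore give $\mu'(h)\ge\nu(h_0)-2\varepsilon-O(1/n)$.

The quantity $\nu(h_0)$ is the sum in Eq. 1. Letting $n\to\infty$ shows that $P(Y_a\in E)$ is at least the right side of Eq. 1 minus $4\varepsilon$. The same bound for the complement of $E$ gives the other direction. ∎

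**Proof of Corollary 1.** Let $X$ be uniform on $\{1,2,3\}$, and let $a=\{1,2\}$. Given $X=x'$, let the $Y_x$ be independent bits. Their mean is $\frac12+\theta$ if $x\in a$ and $x'=3$, it is $\frac12-\theta$ if $\{x,x'\}=a$, and it is $\frac12$ otherwise.

Neither $\mathcal L_1$ nor $\mathcal L_2$ depends on $\theta$, but Eq. 1 gives $P(Y_a=1)=\frac12+\frac\theta3$. A rule that answers identically for $\theta=\pm\frac12$ is at least $\frac16$ away in one of the two cases. By Thm. 2, $6\varepsilon\ge\frac16$. ∎

**Proof of Proposition 1.** For $j\in\{1,2\}$, let $\mathcal M^j$ have variables $B,H,Y$, where $B$ and $H$ have no parents but are confounded. Let $B$ be a fair bit. Let $H$ be uniform on $\{1,2\}$ when $B=1$, and equal to $j$ when $B=0$. Set $Y:=\mathbf 1[B=1,H=1]$. Let $\sigma$ merge $B$ and $H$ and map $(b,h)$ to $b$. We factor $\sigma$ in two ways.

First, merge $B$ and $H$ into a variable $X$ that equals $H$ if $B=1$ and $3$ otherwise. Then coarsen $X$ to $B$. The first step is exact and gives the same SCM for both $j$. Hence $\mathcal R(\mathcal M^1,\sigma)=\mathcal R(\mathcal M^2,\sigma)$.

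Second, coarsen $H$ to a single value and then merge it into $B$. In any SCM, merging a one-valued variable into its neighbor and dropping it are both exact and have the same result. Hence $\mathcal R(\mathcal M^j,\sigma)$ equals $\mathcal M^j$ with $H$ dropped. In that model, $P(Y_{B=1}=1)=P(H=1)$. This is $3/4$ for $j=1$ and $1/4$ for $j=2$, a contradiction. ∎

### A.2 Proofs of Sec. 3

Call $\mathbf F\subseteq\mathbf V$ *closed* if it contains the masked parents of its members. Let $\mathbf F$ be closed, and let $\mathbf r$ assign a record to each variable. Run the mechanisms of $\mathbf F$ with their outside parents fixed by $\mathbf r$. This is well defined because those parents are not masked. Let $q_{\mathbf F}(\mathbf r)$ be the probability that the resulting records on $\mathbf F$ agree with $\mathbf r$. In particular, $q_{\mathbf V}$ is the data.

The next lemma adapts the c-component factorization of Tian & Pearl (2002).

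**Lemma 2.** *Let $\mathbf F$ be closed.*

1. *$q_{\mathbf F}\ge q_{\mathbf V}$.*
2. *If $\mathbf F'$ is ancestral in $\mathcal G[\mathbf F]$, then $\mathbf F'$ is closed and $q_{\mathbf F'}$ is a marginal of $q_{\mathbf F}$.*
3. *If $\mathbf F$ is divided into parts $\mathbf F_j$ with no links between them, then the parts are closed and $q_{\mathbf F}=\prod_jq_{\mathbf F_j}$. If $q_{\mathbf F}>0$, it determines each factor.*

*Proof.* If a unit naturally produces $\mathbf r$, then fixing unmasked variables according to $\mathbf r$ changes nothing. This gives item 1. Item 2 holds because $\mathbf F'$ reads nothing from $\mathbf F\setminus\mathbf F'$.

For item 3, only unmasked values pass between parts. By induction along the order, the event defining $q_{\mathbf F}$ is the intersection of the events defining the $q_{\mathbf F_j}$. These events depend on independent sets of mechanisms, which gives the product. Applying the product formula to the initial segments of $\mathbf F$ and telescoping gives
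$$q_{\mathbf F_j}=\prod_{V\in\mathbf F_j}\frac{q_{\{W\in\mathbf F:\,W\le V\}}}{q_{\{W\in\mathbf F:\,W<V\}}}.$$
By item 2, all terms on the right are marginals of $q_{\mathbf F}$. ∎

**Proof of Theorem 3: sufficiency.** Let $p_{\mathbf T}$ be the law of the records on $\mathcal G_{\mathbf T}$. Splitting Def. 5 according to which treatments are redrawn gives
$$P(\mathbf y_{\mathbf a})=\sum_{\mathbf T\subseteq\mathbf X_1}\frac{p_{\mathbf T}(E_{\mathbf T})}{\prod_{X\in\mathbf T}P(a_X)}. \tag{6}$$
Here $E_{\mathbf T}$ is the event that the main outcomes lie in $\mathbf y$, that the main copy of $X\in\mathbf X_1$ lies outside $a_X$ exactly when $X\in\mathbf T$, and that each $X\in\mathbf T$ lies in $a_X$ in its own donor. This event depends only on records.

By Lemma 2 applied to $\mathcal G_{\mathbf T}$, the law $p_{\mathbf T}$ has one factor for each block $B$. By condition 1, the nodes of $B$ and their inputs are connected exactly as $\mathbf C_B$ and its inputs are in $\mathcal G$. By condition 2, the mechanisms of $B$ have the same joint law as those of $\mathbf C_B$ in a single unit. Thus $p_{\mathbf T}=\prod_Bq_{\mathbf C_B}$, with each factor evaluated at the records of $B$ and its parents. By condition 3 and Lemma 2, each factor is determined by the data. ∎

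For necessity, we first make $p_{\mathbf T}$ differ between two models and then transfer the difference to the query.

**Lemma 3.** *Suppose that a condition of Thm. 3 fails in $\mathcal G_{\mathbf T}$. Then there are two compatible SCMs with the same strictly positive data and, for some value of $\mathbf X_0$, different laws $p_{\mathbf T}$.*

*Proof.* A *sign* is a variable with values $\pm1$. Any link can carry an unrecorded uniform sign known to both endpoints. For a bidirected edge, the sign is exogenous. For a directed link, it is an unrecorded part of the value of the masked tail. All newly introduced random quantities below are independent. Variables not mentioned have independent uniform signs as records.

*Case 1: condition 1 fails for a block $B$.* There is a path $Z^1,V_1,\dots,V_k,Z^2$ between two copies of a variable $Z$, with interior in $B$. All its edges are links, except that either end edge may instead point out of its endpoint $Z^j$. Choose a shortest such path over all $Z$. Then $k\ge1$, and the $V_i$ are copies of distinct variables other than $Z$. We may therefore assign their mechanisms separately.

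Give $Z$ the record $(c,s)$, where $c$ is uniform on $\{1,2\}$ and $s$ is a sign. Each interior edge of the path carries a shared uniform sign. End edge $j$ supplies a sign $m_j$ to its interior endpoint, as follows.

- If the edge points out of $Z^j$, then $m_j=1$ when $c=j$. Otherwise $m_j$ is a private uniform sign of the interior endpoint.
- If the edge does not point out of $Z^j$, then it is a link. In this case $m_j$ is a uniform sign shared along it, and $Z$ sets $s=m_j$ when $c=j$.

Whenever $s$ has not been specified, it is private and uniform. The record of $V_i$ is the product of the signs of its two path edges. The record of $V_1$ is also multiplied by $\theta$, where $\theta=1$ in one model and $\theta=-1$ in the other.

In a single unit, given $c$, the sign $m_{3-c}$ is uniform and independent of $s$ and $m_c$. Together with the interior signs, it makes the records of $V_1,\dots,V_k$ uniform given $(c,s)$. The data are therefore uniform in both models.

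On $\mathcal G_{\mathbf T}$, the event that $Z^1$ has $c=1$ and $Z^2$ has $c=2$ has positive probability. If one copy is constant, choose its value accordingly. On this event, multiply the records of all $V_i$ and the value of $s$ at each end of the second kind. The product is $\theta$, so the two laws differ.

*Case 2: condition 1 holds for all blocks, but condition 2 fails.* Join the two offending nodes by a path of links $V_1,\dots,V_k$ in their block. Let $c$ be an exogenous variable, uniform on $\{1,2\}$, on the bidirected edge of $\mathcal G$ between the two end variables. Use the construction of Case 1 without $Z$, with both $m_j$ of the first kind.

The data are again uniform. On $\mathcal G_{\mathbf T}$, the two ends read independent copies of $c$. The product of the records along the path therefore has mean $\theta/4$.

*Case 3: conditions 1 and 2 hold for all blocks, but some $\mathbf C=\mathbf C_B$ is not reachable.* We use a noisy form of the parity construction of Shpitser & Pearl (2006). The reachability process stops at a link-connected set $\mathbf F\supsetneq\mathbf C$ in which every member of $\mathbf F\setminus\mathbf C$ has a child in $\mathbf F$. Let each such member choose one child. Take a spanning tree of links on $\mathbf F$ that contains a spanning tree of $\mathbf C$, and put a shared uniform sign on each tree edge.

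In the first model, the record of $V\in\mathbf F$ is the product of its tree signs and the records of the variables that chose it. At one fixed member of $\mathbf C$, also multiply by a sign $\eta$ of mean $1/2$.

Let $\tilde r_V$ be the record of $V$ multiplied by the records of the variables that chose it. The map from records to $(\tilde r_V)$ is a bijection. The vector $(\tilde r_V)$ is uniform given its product, which is $\eta$. In this product, each record outside $\mathbf C$ occurs twice. Hence the records on $\mathbf F$ have law
$$2^{-|\mathbf F|}\Big(1+\tfrac12\prod_{V\in\mathbf C}r_V\Big).$$
Every proper subvector of $(\tilde r_V)$ is uniform, so $q_{\mathbf C}$ is uniform.

In the second model, the members of $\mathbf C$ use only $\eta$ and the tree signs inside $\mathbf C$. All other records are independent and uniform. The data are the same, but now $q_{\mathbf C}=2^{-|\mathbf C|}(1+\frac12\prod_{V\in\mathbf C}r_V)$.

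By conditions 1 and 2 and Lemma 2, $p_{\mathbf T}$ is strictly positive in both models and determines its factor $q_{\mathbf C}$. So the two laws $p_{\mathbf T}$ differ. ∎

**Proof of Theorem 3: necessity.** Take the two models of Lemma 3 and a record assignment $\mathbf r$ on which their laws $p_{\mathbf T}$ differ. Extend both models in the same way, by adding the following bits to the values of their variables.

- Each $X\in\mathbf X_1$ receives a private fair bit $c_X$ and a bit $e_X$ set to a constant $\alpha_X$. We take $\alpha_X=0$ for $X\notin\mathbf T$.
- For $X\in\mathbf T$, each ancestor $V$ of $X$ receives a bit $d_V^X$. It is $1$ exactly when the old record of $V$ matches $\mathbf r$ in the donor of $X$ and $d^X_W=1$ for all parents $W$ of $V$ in $\mathcal G$.
- Each $V\in\mathbf D$ receives a bit $b_V$. It is $1$ exactly when the old record of $V$ matches $\mathbf r$ in the main copy and every parent of $V$ in $\mathcal G[\mathbf D]$ *passes*. A variable $W\notin\mathbf T$ passes if $b_W=1$. A variable $X\in\mathbf T$ passes if $d^X_X=c_X=1$.

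Coarsen each $X\in\mathbf X_1$ into two cells, where the target cell $a_X$ is the complement of $\{b_X=1,c_X=0,e_X=1\}$. Then $P(a_X)\ge1/2$. Every other variable keeps its old record and all its new bits at the high level. Extend the treatment values of $\mathbf X_0$ arbitrarily.

Let $E$ be the event that $b_Y=1$ for all $Y\in\mathbf Y$ under the intervention. Partition $E$ into events $E^*$ and $E^X$ for $X\in\mathbf T$. On $E^*$, all members of $\mathbf T$ are redrawn. On $E^X$, the last member that is kept is $X$.

We claim that $P(E^X)$ does not depend on $\alpha_X$. Follow a directed path in $\mathcal G[\mathbf D]$ from $X$ toward $\mathbf Y$, and stop at the first subsequent member of $\mathbf Y\cup\mathbf T$. On $E^X$, that variable is an outcome or is redrawn, so its natural value has $b=1$. Working backward along the path, $X$ passes, and so $c_X=1$. Thus $E^X$ is the event that $E$ holds, all later members of $\mathbf T$ are redrawn, and the natural value of $X$ has $c_X=1$. When $c_X=1$, the variable $X$ is kept whatever $\alpha_X$ is. No mechanism reads $e_X$, so the claim follows.

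The event $E^*$ is impossible unless $\alpha_X=1$ for all $X\in\mathbf T$. In that case, the same backward argument shows that $E^*$ holds exactly when the old records on $\mathcal G_{\mathbf T}$ equal $\mathbf r$ and each $X\in\mathbf T$ has $c_X=0$ in the main copy and $c_X=1$ in its donor. An alternating sum cancels the terms $P(E^X)$ and leaves
$$\sum_{\alpha\in\{0,1\}^{\mathbf T}}(-1)^{|\mathbf T|-|\alpha|}P_\alpha(E)=p_{\mathbf T}(\mathbf r)\prod_{X\in\mathbf T}\frac1{4P(a_X)},$$
where $P(a_X)$ is evaluated at $\alpha_X=1$.

The new bits have the same conditional law given the old records in both models. Hence the models have the same data and the same values $P(a_X)$. Since $p_{\mathbf T}(\mathbf r)$ differs between them, so does $P_\alpha(E)$ for some $\alpha$.

Fix this $\alpha$, and flip each new bit independently with a small probability $\delta>0$. The data remain equal and become strictly positive. The probabilities of $E$ are continuous in $\delta$, so they still differ when $\delta$ is small. Since $E$ is a union of high-level values of $\mathbf Y$, some $P(\mathbf y_{\mathbf a})$ differs. ∎

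**Proof of Corollary 2.** With no masked variables, all links are bidirected. Blocks are then the c-components of the individual copies, and condition 2 always holds. A donor block is a c-component of an ancestral subgraph, so it satisfies conditions 1 and 3. A main block violates condition 1 exactly when it contains some $X\in\mathbf T$ and a child of $X$ in $\mathcal G$. Finally, $P(\mathbf y_{\mathbf x_0})$ is classically identifiable if and only if every c-component of $\mathcal G[\mathbf D]$ is reachable (Huang & Valtorta, 2006; Shpitser & Pearl, 2006). This is condition 3 for the main blocks. ∎

## B Additional Results

Neither transitivity nor locality can be omitted from Thm. 1.

*Without transitivity.* In Def. 5, draw $\xi_V(a)$ uniformly from $a$. The proofs of conservativity and locality are unchanged, and the rule differs from $\mathcal R^*$ on Ex. 1.

*Without locality.* In Def. 5, let $\xi_V(a)$ be the unit's own observational value of $V$ whenever that value lies in $a$. Keep the other draws. This rule is conservative. It is also transitive, because $\xi_V(\xi'_V(b))$ is the unit's own value if that value lies in $b$ and is a fresh draw from $P(V\mid V\in b)$ otherwise.

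To see that it differs from $\mathcal R^*$, take $\mathcal E_P$ with $P$ uniform on $\{1,2,3\}$ and $a=\{1,2\}$. Under $do(N=3,A=a)$, a unit whose natural value is $N=1$ has $W=1$ with certainty. Under $\mathcal R^*$, the probability is $1/2$.

## C Extended Discussion

### C.1 Related Works

The closest work is Xia & Bareinboim (2025), which poses the choice among lossy abstractions and resolves it by conditioning on parents, as Pearl (2017) does for disjunctive actions. VanderWeele & Hernán (2013) and Lee et al. (2024) interpret covariate adjustment for a coarse treatment as a random choice among its versions. Zhu et al. (2024) show that confounding between aggregate variables depends on how interventions are realized. Rubenstein et al. (2017), Rischel & Weichwald (2021), and Lorenz & Tull (2026) study abstractions that compose. To our knowledge, no earlier work derives the treatment of ambiguous interventions from transitivity.

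The keep-or-redraw operation itself has precedents. For one treatment and no covariates, it is the maximal-coupling policy of Levis et al. (2024, Example 3) with target $P(\cdot\mid a)$. The same selection of a possible world appears in the models of conditionals of van Fraassen (1976). Copying a value from another unit is the interchange intervention of Geiger et al. (2021). Our contribution is that the axioms force this operation and its joint behavior across variables and interventions. Arguing by refinement of a probability space is in the spirit of Čencov (1982).

Donor graphs resemble the inflations of Wolfe et al. (2019). Cor. 2 is close to known criteria for effects of treatment on the treated (Shpitser & Pearl, 2009) and for shift interventions (Sani et al., 2020). Thm. 3 also covers masked variables, for which the distribution of the redrawn value is itself unobserved.

### C.2 Limitations and Tradeoffs

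Our results concern finite recursive SCMs and rules that preserve the causal order. The uniqueness proofs use the fact that a rule is defined on all such models, including those with deterministic mechanisms. A narrow parametric family may admit other rules. The criterion of Thm. 3 involves $2^{|\mathbf X_1|}$ graphs, each checked in polynomial time, and it does not address counterfactual identification.

Finally, the theorems do not say that other policies are uninteresting. In Ex. 1, the value $0.1$ correctly describes a policy under which each clinic treats everyone with its usual drug. That policy refers to $Z$ and must be stated with $Z$. If the effect of "treated" is to depend only on the system and on the meaning of "treated", in the sense of conservativity and transitivity, then it is given by Eq. 1.
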